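\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\head}[1]{\vspace{0.1in}\textbf{#1}}

\title{Advised Strategies without Supporting Prices:\\ A Short Proof of Welfare Guarantees for Submodular Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Thomas and Weinberg proved that, for monotone submodular bidders and $m$ items, a poly-time mechanism achieves an $O((\log\log m)^3)$-approximation to the optimal welfare in implementation in advised strategies. Their proof tracks how well the mechanism learns prices that support an optimal allocation. So does the shorter analysis that Assadi, Kesselheim and Singla later gave for a binary-search mechanism with exact demand queries.

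We give a short, self-contained proof that uses no supporting prices. The mechanism is a variant of binary search, and the analysis rests on one identity: the last price at which an item goes unsold is twice the last price at which it sells. The proof gives the better ratio $O((\log\log m)^2)$. It applies to every class of monotone subadditive valuations that has a deterministic poly-time bicriterion demand oracle with constant parameters. With exact demand queries, it also gives a universally truthful $O((\log\log m)^2)$-approximation for all monotone subadditive bidders.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a combinatorial auction, a seller divides $m$ items among $n$ bidders with private valuations $v_1,\ldots,v_n$, and seeks an allocation $(S_1,\ldots,S_n)$ of large \emph{welfare} $\sum_i v_i(S_i)$. If the valuations are monotone submodular and incentives are ignored, polynomially many value queries suffice for an $e/(e-1)$-approximation~\cite{Von08}. A universally truthful mechanism with the same access cannot guarantee even $m^{1/2-\varepsilon}$, for any constant $\varepsilon>0$~\cite{DV16}. Posted-price mechanisms do far better~\cite{DNS06,Dob07,KV12,Dob16,AS19,AKS21,RS26}. However, they expect each bidder to find a utility-maximizing bundle at given prices, and such a \emph{demand query} is NP-hard to answer.

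\head{Solution Concept: Implementation in Advised Strategies.} Cai, Thomas and Weinberg~\cite{CTW20} address this difficulty by letting the designer publish a poly-time procedure, the \emph{advice}, that bidders can use to check their plans. The advice either approves a strategy or replaces it with one that dominates it. The welfare guarantee must hold for all approved strategies. Their main theorem is that a poly-time mechanism achieves an $O((\log\log m)^3)$-approximation for submodular bidders in this sense. Our aim is a simpler proof of that theorem.

\head{Analysis via Unsold Items.} Following Assadi, Kesselheim and Singla~\cite{AKS21}, we run $O(\log\log m)$ tentative auctions on disjoint random groups of bidders. Each item does a binary search on its price, moving up when it sells and down when it does not. In the end, one auction chosen at random takes effect.

Earlier analyses fix a correct price for every item and then account for the ways in which the search can miss it. We look only at where the search ends. An item's last sale brings in some price $\ell$, and the last round in which it went unsold offered it at $2\ell$. A bidder who was never called could therefore have bought her whole optimal bundle, in pieces spread over the rounds, for twice what the seller collected from it. By subadditivity, the pieces together are worth at least as much as the bundle. So her optimal value is covered by revenue and by the utility she would have had if called. Items that always sell or never sell are paid for by an opening second-price auction. This argument proves the theorem of~\cite{CTW20} with a smaller exponent.

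\begin{theorem}\label{thm:main}
For any number of bidders with monotone submodular valuations, there is a poly-time mechanism that guarantees an $O((\log\log m)^2)$-approximation to the optimal welfare, in expectation, in implementation in advised strategies. The advice runs in polynomial time and uses only value queries.
\end{theorem}

\subsection{Roadmap}

Section~\ref{sec:prelim} recalls the solution concept, and Section~\ref{sec:oracle} gives the approximate demand oracle behind the advice. Section~\ref{sec:welfare} presents the mechanism and its analysis. It ends with Theorem~\ref{thm:general}, which implies both Theorem~\ref{thm:main} and the more general theorem of~\cite[Section~4.2]{CTW20} on subclasses of XOS. Section~\ref{sec:beyond} records a consequence for truthful mechanisms. No proof below relies on a result from the cited papers.

\subsection{Discussion and Related Work}\label{sec:related}

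\head{Price Trees.} The proof in~\cite{CTW20} adapts the mechanism of Assadi and Singla~\cite{AS19}. It needs supporting prices, a pair of price trees, and a ``learnable-or-allocable'' lemma built from five claims. It then finds the scale of the prices using a concentration bound and a separate case for dominant bidders. None of these steps appears here.

\head{Binary Search.} The closest work is~\cite{AKS21}, whose analysis is the simplest we know that reaches a $\mathrm{poly}(\log\log m)$ ratio. It assumes exact demand queries, and gives $O((\log\log m)^2)$ for XOS bidders and $O((\log\log m)^3)$ for subadditive bidders. Our mechanism is theirs with small changes. In particular, the itemwise search, the random groups and the random choice of the deciding round are their ideas. Our contribution is the analysis. Theirs has four steps:
\begin{enumerate}
\item Obtain correct prices, from XOS clauses or from a lemma of D\"utting, Kesselheim and Lucier~\cite{DKL20}, and round them to a grid.
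\item Classify items as correctly priced, oversold or undersold, according to the first error of the search.
\item Compare the executions with and without each bidder, once for revenue and once for utility.
\item Remove an assumption on the scale of the values, by conditioning on the highest bidder being sampled.
\end{enumerate}
We replace the first two steps with the identity in Lemma~\ref{lem:identity}. We avoid the third by working in a single execution, and the fourth by treating the auction that sets the scale as one more round of the search. Dropping the first step is also what saves a factor of $\log\log m$ for subadditive bidders.

\head{Better Ratios.} Rubinstein and Singla~\cite{RS26} recently gave a universally truthful $O(\log\log m)$-approximation for XOS bidders with exact demand queries. They use supporting prices, random price perturbations, and a regret-minimizing learner for each item. We do not match their ratio.

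\head{Other Ingredients.} Splitting welfare into utility and revenue is standard (e.g.~\cite{FGL15}), as is estimating the scale from a sample of bidders~\cite{DNS06,Dob07}. Comparing the optimum with a mechanism's own final prices is familiar from multiplicative price updates~\cite{KV12}. The solution concept is essentially the algorithmic implementation of Babaioff, Lavi and Pavlov~\cite{BLP09}. Bicriterion demand oracles, the greedy oracle (based on~\cite{LLN01}) and the form of the advice all come from~\cite{CTW20}. We replace their inductive analysis of the greedy oracle with the standard direct argument; see also~\cite{NET21} for the same guarantee.

\section{Implementation in Advised Strategies}\label{sec:prelim}

Let $M$ be the set of $m$ items. Every valuation is monotone, has $v(\emptyset)=0$, and is accessed by value queries. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{submodular} if the marginal value $v(S\cup\{j\})-v(S)$ never increases as $S$ grows. Submodular valuations and XOS valuations (maxima of additive functions) are subadditive. Values, bids and prices are nonnegative rationals, and poly-time means polynomial in $n$, $m$ and their bit length. We write $\p(S)=\sum_{j\in S}\p(j)$, and $\opt$ for the optimal welfare. The following definitions are those of~\cite{CTW20}.

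\begin{definition}[Mechanisms and Dominance]
A \emph{mechanism} is a randomized extensive-form game that ends with an allocation and payments. It is \emph{poly-time} if it makes polynomially many state updates, each in polynomial time. A bidder's \emph{strategy} chooses an action at every state where she is asked to act, and her utility is her value minus her payment. Strategy $s'$ \emph{dominates} $s$ if it gives at least as much expected utility against all strategies of the other bidders, and strictly more against some.
\end{definition}

\begin{definition}[Useful Advice]
\emph{Advice} maps a valuation $v$, a state $x$ and a tentative action $a$ to an action $A(v,x,a)$. It turns a strategy $s$ into the strategy $A^{v,s}(x):=A(v,x,s(x))$. The advice is \emph{useful} if, for all $v$ and $s$:
\begin{enumerate}
\item $A^{v,s}$ either equals $s$ or dominates $s$ for a bidder with valuation $v$.
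\item Applying the advice to $A^{v,s}$ leaves it unchanged.
\end{enumerate}
A bidder with valuation $v$ \emph{follows} the advice if her strategy $s$ satisfies $A^{v,s}=s$.
\end{definition}

\begin{definition}[Implementation in Advised Strategies]
A poly-time mechanism guarantees a \emph{poly-time $\alpha$-approximation in implementation in advised strategies} if there is useful poly-time advice such that the expected welfare is at least $\opt/\alpha$ whenever every bidder follows it.
\end{definition}

\section{Approximate Demand Oracles}\label{sec:oracle}

\begin{definition}[\cite{CTW20}]
Let $0<c,d\le 1$. A \emph{$(c,d)$-approximate demand oracle} is a deterministic algorithm that, given $v$ and prices $\p$, returns a set $S$ with
\[
v(S)-\p(S)\ \ge\ c\cdot\max_{T\subseteq M}\{v(T)-\p(T)/d\}.
\]
\end{definition}

The right-hand side is nonnegative, since $T=\emptyset$ is allowed. We can therefore run the oracle on any set $R$ of available items by pricing every other item at $v(M)+1$. The output then lies in $R$, and it satisfies the inequality with the maximum taken over $T\subseteq R$.

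\begin{proposition}\label{prop:greedy}
Submodular valuations have a poly-time $(1/2,1/2)$-approximate demand oracle.
\end{proposition}

\begin{proof}
Start with $S=\emptyset$, scan the items in a fixed order, and add $j$ whenever $v(S\cup\{j\})-v(S)\ge 2\p(j)$. Summing over the added items, the final set has $v(S)\ge 2\p(S)$. By submodularity, each rejected item $j$ has marginal value less than $2\p(j)$ on the final set. Hence $v(T)\le v(S\cup T)\le v(S)+2\p(T)$ for every $T$, and
\[
v(S)-\p(S)\ \ge\ \tfrac12\,v(S)\ \ge\ \tfrac12\big(v(T)-2\p(T)\big).\qedhere
\]
\end{proof}

\section{Welfare Guarantees with Approximate Demand Oracles}\label{sec:welfare}

We first describe the mechanism and the identity that its prices satisfy. We then bound the welfare under an assumption on the bidders' play, and finally give advice that enforces the assumption.

\subsection{The Mechanism}

A single bidder can be given $M$ for free, so assume $n\ge2$. Let $K=O(\log\log m)$ be the least positive integer with $2^{2^K}\ge m$, and put
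\[
r_t:=2^{2^{K-t}}\quad(t=0,\ldots,K),\qquad\qquad \rho:=\frac{1}{2(K+1)}.
\]
The mechanism keeps one number $\ell(j)$ for each item $j$. All sales are tentative until the last step.

\begin{algorithm}[ht]
\caption{BinarySearchAuction}\label{alg:main}
\begin{enumerate}
\item \textbf{Round $0$.} Call bidders $1$ and $2$, and call each other bidder independently with probability $\rho$. Sell the bundle $M$ to the called bidders by a sealed-bid second-price auction, breaking ties by index. Let $\psi$ be the highest bid, and set $\ell(j):=\psi/r_0$ for every item $j$.
\item \textbf{Rounds $t=1,\ldots,K$.}
\begin{enumerate}
\item Make every item $j$ available again, at price $\p_t(j):=r_t\cdot\ell(j)$.
\item Visit the bidders who have never been called, in order of index, and call each with probability $\rho$. A called bidder buys any set of available items. These items are unavailable for the rest of the round.
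\item Set $\ell(j):=\p_t(j)$ for every item $j$ sold in this round.
\end{enumerate}
\item \textbf{Outcome.} Choose one of the $K+1$ rounds uniformly at random, and carry out the allocation and payments of that round only.
\end{enumerate}
\end{algorithm}

The state of the game is the history so far. Each coin is tossed only when it is needed, so no strategy can depend on future coins. The mechanism is poly-time, since it takes $O(nK)$ steps and every price is $\psi\cdot2^{-k}$ for an integer $k$ with $0\le k\le 2^K=O(\log m)$.

Let $\ell^*(j)$ be the final value of $\ell(j)$. This is the last price at which $j$ sold in rounds $1,\ldots,K$, or $\psi/r_0$ if it sold in none of them.

\begin{lemma}\label{lem:identity}
If $t$ is the last of the rounds $1,\ldots,K$ in which item $j$ is unsold, then $\p_t(j)=2\ell^*(j)$. If $j$ sells in all of these rounds, then $\psi=2\ell^*(j)$.
\end{lemma}

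\begin{proof}
In the second case, put $t=0$ and $\p_0(j)=\psi$. In both cases $\ell(j)=\p_t(j)/r_t$ after round $t$. The item sells in every later round, so $\ell(j)$ is then multiplied by $r_{t+1}\cdots r_K=2^{2^{K-t}-1}=r_t/2$.
\end{proof}

\subsection{Welfare from Competitive Play}

\begin{definition}
Bidder $i$ plays \emph{$(c,d)$-competitively} if she bids $v_i(M)$ when called in round $0$, and if, when called in a round $t\ge1$ with available items $R$, she buys a set of utility at least
\begin{equation}\label{eq:competitive}
c\cdot\max_{T\subseteq R}\{v_i(T)-\p_t(T)/d\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:welfare}
If all bidders are subadditive and play $(c,d)$-competitively, then the expected welfare of Algorithm~\ref{alg:main} is at least $\opt/\alpha$, where
\[
\alpha:=(K+1)\left(\frac{4(K+1)}{c}+\frac4d+2\right).
\]
\end{proposition}

\begin{proof}
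Let $W$ be the sum of the welfares of all $K+1$ rounds, so that the expected welfare of the mechanism is $\E[W]/(K+1)$. Let $u_i\ge0$ be bidder $i$'s utility in the round in which she is called, or $0$ if there is none. In every execution,
\begin{equation}\label{eq:budget}
\sum_i u_i\le W\qquad\text{and}\qquad \ell^*(M)\le W.
\end{equation}
The first bound holds because payments are nonnegative. For the second, the items that sell in none of the rounds $1,\ldots,K$ contribute at most $m\psi/r_0\le\psi$, which is the welfare of round $0$. The other items contribute at most the revenue of rounds $1,\ldots,K$, which is at most the welfare of those rounds.

Fix an optimal allocation $(O_1,\ldots,O_n)$ and a bidder $i\ge3$. We define $g_t\ge0$, a utility that she is guaranteed if her coin in round $t$ calls her.
\begin{itemize}
\item Let $g_0:=\max\{0,\,v_i(M)-\psi_{-i}\}$, where $\psi_{-i}$ is the largest $v_k(M)$ among the bidders $k\ne i$ called in round $0$.
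\item For $t\ge1$, let $g_t$ be the quantity~\eqref{eq:competitive}, where $R$ is the set of items available when she is visited in round $t$. If she was called in an earlier round, let $g_t:=0$.
\end{itemize}
The value $g_0$ depends only on the other bidders' coins, and each later $g_t$ is determined before her round-$t$ coin is tossed. Therefore
\begin{equation}\label{eq:coin}
\E[u_i]\ \ge\ \sum_{t=0}^K\E\big[g_t\cdot\mathbf 1\{i\text{ is called in round }t\}\big]\ =\ \rho\cdot\E\Big[\sum_{t=0}^K g_t\Big].
\end{equation}

Now consider an execution in which $i$ is never called. Split $O_i$ into sets $T_0,\ldots,T_K$. For $t\ge1$, the set $T_t$ holds the items whose last unsold round is $t$, and $T_0$ holds the items that sell in all of the rounds $1,\ldots,K$. We claim that for every $t$,
\begin{equation}\label{eq:piece}
v_i(T_t)\ \le\ \frac{g_t}{c}+\frac2d\,\ell^*(T_t).
\end{equation}
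For $t\ge1$, all of $T_t$ is available when $i$ is visited in round $t$, and it costs $2\ell^*(T_t)$ by Lemma~\ref{lem:identity}. So~\eqref{eq:piece} follows by taking $T=T_t$ in~\eqref{eq:competitive}. For $t=0$, there is nothing to prove if $T_0$ is empty. Otherwise, Lemma~\ref{lem:identity} gives $\psi\le2\ell^*(T_0)$. Since $\psi_{-i}=\psi$, we get $v_i(T_0)\le v_i(M)\le g_0+2\ell^*(T_0)$, which implies~\eqref{eq:piece} because $c,d\le1$.

Summing~\eqref{eq:piece} over $t$ and using subadditivity shows that, whenever $i$ is never called,
\[
v_i(O_i)\ \le\ \frac1c\sum_{t=0}^K g_t+\frac2d\,\ell^*(O_i).
\]
This event has probability at least $1-(K+1)\rho=1/2$, and the right-hand side is nonnegative in every execution. Taking expectations and applying~\eqref{eq:coin},
\[
\frac12\,v_i(O_i)\ \le\ \frac{1}{c\rho}\,\E[u_i]+\frac2d\,\E[\ell^*(O_i)].
\]
Sum this over $i\ge3$ and apply~\eqref{eq:budget}. Bidders $1$ and $2$ always bid in round $0$, so $v_1(O_1)+v_2(O_2)\le2\psi\le2W$. Altogether,
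\[
\opt\ \le\ \left(\frac{2}{c\rho}+\frac4d+2\right)\E[W]\ =\ \alpha\cdot\frac{\E[W]}{K+1}.\qedhere
\]
\end{proof}

\subsection{The Advice}

Let $D$ be a $(c,d)$-approximate demand oracle. In round $0$, the advice replaces any bid with $v_i(M)$. In a later round, it runs $D$ on the available items. It returns the output of $D$ if that set has strictly higher utility than the tentative set, and returns the tentative set otherwise.

\begin{lemma}\label{lem:advice}
This advice is useful, and every bidder who follows it plays $(c,d)$-competitively. It is poly-time if $D$ is.
\end{lemma}

\begin{proof}
Every action returned by the advice is either the bid $v_i(M)$ or a set at least as good as the output of $D$. Such an action is competitive, and a second application of the advice leaves it unchanged. The advice makes at most one call to $D$ and three further value queries. It remains to show that $s':=A^{v_i,s}$ dominates $s$ whenever $s'\ne s$.

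Fix any strategies for the other bidders. Bidder $i$ acts at most once, so her strategy does not affect whether, or at which state, she is called. Given that state, her expected utility is $1/(K+1)$ times her utility in that round, and later play cannot change it. At every state, $s'$ does at least as well as $s$. This holds in round $0$ because a truthful bid is optimal in a second-price auction, and in later rounds by construction.

Now let $x$ be a state with $s'(x)\ne s(x)$. Let the other bidders act as they do in the history $x$, so that $x$ is reached with positive probability. If $x$ is in a round $t\ge1$, then $s'(x)$ is strictly better than $s(x)$ by construction. If $x$ is in round $0$, then at least one other bidder is called at $x$. Let her bid $(s(x)+v_i(M))/2$, and let any others bid $0$. Then the bid $s(x)$ either wins at a loss or forgoes a strict gain, so $s'(x)$ is again strictly better.
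\end{proof}

The last step is the reason for always calling bidders $1$ and $2$. A bidder alone in round $0$ would be indifferent among all bids, so useful advice could not correct her bid.

\subsection{Formal Statement of Main Result}

Proposition~\ref{prop:welfare} and Lemma~\ref{lem:advice} together prove the following theorem.

\begin{theorem}\label{thm:general}
Let $\mathcal V$ be a class of monotone subadditive valuations with a deterministic poly-time $(c,d)$-approximate demand oracle. For bidders with valuations in $\mathcal V$, Algorithm~\ref{alg:main} guarantees a poly-time
\[
O\!\left(\frac{(\log\log m)^2}{c}+\frac{\log\log m}{d}\right)\text{-approximation}
\]
in implementation in advised strategies.
\end{theorem}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:greedy}, with the explicit ratio $(K+1)(8K+18)$. Since XOS valuations are subadditive, Theorem~\ref{thm:general} also implies the bound $O(\max\{1/c,1/d\}\cdot(\log\log m)^3)$ that~\cite{CTW20} prove for subclasses of XOS. Only the advice depends on the oracle; the mechanism does not need to know $c$ or $d$.

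\section{Truthful Mechanisms beyond Submodular}\label{sec:beyond}

For the full XOS and subadditive classes, polynomially many value queries cannot implement an oracle with constant $c$ and $d$~\cite[Section~5]{CTW20}. If bidders can answer exact demand queries, however, our analysis covers these classes. It then improves the $O((\log\log m)^3)$ bound of~\cite{AKS21}, which is the best earlier bound we know for universally truthful mechanisms with subadditive bidders.

\begin{corollary}
For monotone subadditive bidders, Algorithm~\ref{alg:main} is a universally truthful $O((\log\log m)^2)$-approximation in expectation. It asks each bidder at most one value query or one exact demand query.
\end{corollary}

\begin{proof}
Fix all random choices, including the deciding round. Each bidder acts at most once, and her outcome is either empty or the result of the round in which she acts. It is therefore optimal for her, whatever the others do, to bid $v_i(M)$ in round $0$ and to buy a utility-maximizing set in any later round. This play is $(1,1)$-competitive, so Proposition~\ref{prop:welfare} gives the ratio $(K+1)(4K+10)$.
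\end{proof}

\end{document}
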